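\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Bid}{B_{\mathrm{id}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dissolution Is Forbidden:\\ Sharp Floors on the Token Share of Representational Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Token class means explain only 9--21\% of the hidden-state variance of typical pretrained
language models. Existing theory asks why this share is not one. We ask how close to zero it
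can be, and give three sharp answers for global minimizers of the next-token loss with
unconstrained features and vanishing weight decay. If every possible continuation has
probability at least $1/k$, token identity keeps a share $(1-o(1))/k$ as the effective
vocabulary grows, and this is optimal for every unigram law. If the sets of continuations form
a hierarchy over $V$ equally frequent tokens, and a context excludes a fraction $\eta$ of them
on average, class means keep at least $\pi^2\eta^2/(4+\log V)^2$, however ambiguous the
contexts are. The constant $\pi^2$ is optimal. If in addition each context is indifferent among
its continuations, the optimal order is $(\log V)^{-3/2}$. Without a hierarchy the share can be
as small as $1/(V-1)$.
\end{abstract}

\section{Introduction}

A fully trained image classifier places nearly all of its feature variance between class means
\cite{papyan}. A language model does almost the reverse. Abrahao \cite{abrahao} splits
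hidden-state variance into within-token, token-identity and between-category parts. In 13 of 14
models the first part takes 79--91\%, and token identity takes 4--13\%. That paper also proves,
for binary categories, that context-dependent choice forces dispersion inside a category, so
that features cannot collapse.

These measurements lie much nearer to the opposite extreme, where class means explain none of
the variance. We call that extreme \emph{dissolution}, and we call the fraction of variance
explained by class means the \emph{token share}. Does the objective forbid dissolution too, and
if so, how small can the token share be?

Information does not decide the question. Consider two corpora in which each context is followed
by a uniform token from one half of the vocabulary. The first uses two complementary halves, and
the second uses all halves equally often. In both, the context carries one bit about the token.
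At the optimum the token share is $1$ in the first and $1/(V-1)$ in the second
(Proposition~\ref{prop:finite}). What matters is how large the sets of continuations are and how
they overlap.

The mechanism behind our floors is that weight decay gives head rows and features the same
budget. Correct prediction requires the class means to correlate with the head rows, so the
class means can be small only if that budget is large, and the combinatorics of the corpus caps
the budget. This argument gives two of our three floors with their exact constants. For the
third it gives the wrong exponent, and a multiscale analysis of the hierarchy is needed.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Ambiguity.} If all nonzero conditional probabilities are at least $1/k$, the
smallest possible identity share is $(1+o(1))/k$. This holds for every unigram law with a large
effective vocabulary, Zipf's included, and every coarse partition into categories
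(Theorem~\ref{thm:k}).
\item \textbf{Hierarchy.} On a balanced hierarchy of any shape or depth, the token share is at
least $\pi^2\eta^2/(4+\log V)^2$, with optimal leading constant (Theorem~\ref{thm:tree}).
\item \textbf{A three-halves law.} With uniform conditionals the optimal exponent changes from
$2$ to $3/2$ (Theorem~\ref{thm:flat}).
\item \textbf{Robustness.} Polylogarithmic floors persist under unequal frequencies and under
positive weight decay (Propositions~\ref{prop:zipf} and~\ref{prop:finite}).
\end{enumerate}

\paragraph{What is proved and what is not.}
Every numbered statement is proved. All concern global minimizers with unconstrained features of
dimension at least $V$. We report no experiments and make no claim about training trajectories.

\section{Variance allocation at the optimum}

\paragraph{Corpora.}
A corpus has finitely many contexts $j$, with frequencies $n_j>0$ summing to one. Context $j$
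has a next-token law $P_j$ with support $S_j\subseteq[V]$, where $V\ge2$. Let $(X,Y)$ be a random
context and its next token, and assume $p_c=\Pr(Y=c)>0$ for all $c$. Write $\alpha_U=|U|/V$ and
\[
\eta=1-\E\,\alpha_{S_X},\qquad D=\Bigl(\sum_c\sqrt{p_c}\Bigr)^2 .
\]
Thus $\eta$ is the average excluded fraction of the vocabulary. The number $D$ is an effective
vocabulary size: it is $V$ for uniform $p$ and about $4V/\log V$ for $p_c\propto1/c$.

A corpus is \emph{balanced} if $p$ is uniform, and \emph{flat} if each $P_j$ is uniform on
$S_j$. A family of sets is \emph{laminar} if any two members are nested or disjoint. A corpus is
\emph{hierarchical} if, for some laminar family, each support is a member, the complement of a
member, or $[V]$.

\paragraph{The shares.}
Given features $h_j$, put $\mu_c=\E[h_X\mid Y=c]$ and $\mu=\E h_X$. Fix any partition of the
vocabulary into $K$ categories, and let $m_c$ be the mean feature given that $Y$ lies in the
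category of $c$. Define
\[
T=\E\|h_X-\mu\|^2,\qquad B=\E\|\mu_Y-\mu\|^2,\qquad \Bid=\E\|\mu_Y-m_Y\|^2 .
\]
The within-token, identity and category shares of \cite{abrahao} are $1-B/T$, $\Bid/T$ and
$(B-\Bid)/T$. The token share is $B/T$.

\paragraph{The objective.}
With head rows $w_c\in\mathbb{R}^d$, $d\ge V$, and logits $Z_{cj}=w_c^\top h_j$, we minimize
\begin{equation}\label{eq:obj}
L(Z)+\frac\lambda2\Bigl(\frac1V\sum_c\|w_c\|^2+\sum_jn_j\|h_j\|^2\Bigr),
\qquad L(Z)=-\E\log\frac{e^{Z_{YX}}}{\sum_ce^{Z_{cX}}}.
\end{equation}
This is the objective of \cite{abrahao} when repeated contexts share a feature. The
normalizations differ by a rescaling of the rows, the features and $\lambda$, which changes no
share.

Let $N=\operatorname{diag}(n)$ and $\cN(Z)=V^{-1/2}\|ZN^{1/2}\|_*$, where $\|\cdot\|_*$ is the
nuclear norm. By the factorization formula for that norm
(\cite{srebro}; \cite[Lemma 1]{zhao}), the least value of the bracket in \eqref{eq:obj} over
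factorizations $Z=WH$ is $2\cN(Z)$. Every \emph{minimal} factorization, meaning one that attains
this value, satisfies
\begin{equation}\label{eq:bal}
\frac1V\sum_c\|w_c\|^2=\sum_jn_j\|h_j\|^2=\cN(Z),\qquad
N^{1/2}H^\top HN^{1/2}=(M^\top M)^{1/2},
\end{equation}
where $M=V^{-1/2}ZN^{1/2}$. We call $t=\cN(Z)$ the \emph{budget}; note that $T\le t$. The
minimizers of \eqref{eq:obj} are the minimal factorizations of the minimizers $Z_\lambda$ of
$L+\lambda\cN$. The columns of $Z_\lambda$ sum to zero, because subtracting the mean head row
preserves $L$ and lowers the penalty.

\paragraph{Terminal geometries.}
A \emph{terminal geometry} is a minimal factorization of a solution of
\begin{equation}\label{eq:svm}
\min\cN(Z)\quad\text{subject to}\quad \one^\top Z=0,\qquad
Z_{cj}=Z_{c'j}\ge Z_{c''j}+1\quad(c,c'\in S_j,\ c''\notin S_j),
\end{equation}
where the equalities are imposed also when $S_j=[V]$. Let $S$ be the matrix with columns
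$\one_{S_j}$, and let $\Pi=I-\one\one^\top/V$. Since $\Pi S$ is feasible, a terminal geometry has
\begin{equation}\label{eq:feas}
t\le\cN(\Pi S)\le\cN(S).
\end{equation}
The next lemma is the frequency-weighted form of \cite[Theorem 1]{zhao}.

\begin{lemma}[Vanishing decay]\label{lem:path}
\textup{[PROVED; Appendix~\ref{app:path}]}
As $\lambda\to0$, the matrices $Z_\lambda/\log(1/\lambda)$ stay bounded, and all their limit
points solve \eqref{eq:svm}.
\end{lemma}

By \eqref{eq:bal}, the shares are scale-invariant continuous functions of $Z$ wherever $T>0$.
Our proofs give $T>0$ whenever the stated floor is positive. A floor for terminal geometries is
therefore a floor for the lower limit of the share as $\lambda\to0$.

\section{Theory: how little variance the tokens can keep}

We first bound the shares in terms of the budget. We then cap the budget by ambiguity and by
hierarchy, and finally treat flat hierarchies, where the budget alone is not enough.

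\subsection{Small class means require a large budget}

Define the \emph{alignment} $\cA(Z)=\E\bigl[Z_{YX}-\frac1V\sum_cZ_{cX}\bigr]$.

\begin{lemma}[Alignment bound]\label{lem:align}
\textup{[PROVED]}
Consider a minimal factorization of $Z$ with budget $t>0$.
\begin{enumerate}
\item[(i)] If the corpus is balanced and $\cA(Z)>0$, then $B/T\ge\cA(Z)^2/t^2$. In a terminal
geometry, $\cA(Z)\ge\eta$.
\item[(ii)] If the geometry is terminal, all $|S_j|\le k$, and
$\varepsilon=(kK/D)^{1/3}<1/5$, then
\[
\frac{\Bid}{T}\ge(1-5\varepsilon)\,\frac{D}{Vt^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $\bar w$ the mean row, $\cA(Z)=\frac1V\sum_c(w_c-\bar w)^\top(\mu_c-\mu)\le\sqrt{tB}$.
Combine this with $T\le t$. The constraints of \eqref{eq:svm} give $\cA(Z)\ge\eta$.

(ii) Put $b=\lceil k/\varepsilon\rceil\le2k/\varepsilon$. Sort each category by decreasing
frequency and cut it into consecutive blocks of $b$ tokens, discarding a final incomplete block.
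For a block $U$, let $\bar w_U$ be its mean row and $\omega_U=\min_{c\in U}\sqrt{p_c}$. Set
\[
\Sigma=\sum_U\omega_U\sum_{c\in U}(w_c-\bar w_U)^\top\mu_c .
\]
Since $m_c$ is constant on each block, we may replace $\mu_c$ by $\mu_c-m_c$. Cauchy--Schwarz
then gives $\Sigma\le\sqrt{Vt\Bid}$.

If $c\in U\cap S_j$, then $(w_c-\bar w_U)^\top h_j\ge|U\setminus S_j|/b\ge1-\varepsilon$. The
mean $\mu_c$ is an average of such $h_j$, so $\Sigma\ge(1-\varepsilon)\sum_Ub\,\omega_U$. Each
term $b\,\omega_U$ dominates the sum of $\sqrt{p_c}$ over the following block, complete or not.
This accounts for all tokens except the first $b$ of each category, and those contribute at most
$\sqrt{bK}\le\varepsilon\sqrt{2D}$. Hence
\[
Vt\Bid\ge(1-\varepsilon)^2(1-\sqrt2\,\varepsilon)^2D\ge(1-5\varepsilon)D .
\]
Use $T\le t$ again.
\end{proof}

\subsection{Bounded ambiguity protects token identity}

\begin{theorem}[The ambiguity floor]\label{thm:k}
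\textup{[PROVED]}
Fix a unigram law $p$ and positive integers $k,K$ with $\varepsilon=(kK/D)^{1/3}<1/5$. Suppose
a corpus has unigram law $p$ and all its nonzero conditional probabilities are at least $1/k$.
Then every terminal geometry and every partition into $K$ categories satisfy
\[
\frac{\Bid}{T}\ge\frac{1-5\varepsilon}{k}.
\]
Conversely, there is such a corpus on which all features satisfy $\Bid\le B\le T/k$.
\end{theorem}

\begin{proof}
We have $|S_j|\le k$ and $\Pr(c\in S_X)\le kp_c$. A nuclear norm is at most the sum of the row
norms, so \eqref{eq:feas} gives
\[
t\le V^{-1/2}\sum_c\sqrt{\Pr(c\in S_X)}\le\sqrt{kD/V}.
\]
Lemma~\ref{lem:align}(ii) gives the floor.

For the converse, let the context be a tuple $(C_1,\dots,C_k)$ of independent draws from $p$,
and let $Y$ be a uniformly chosen coordinate. Put $g_i(c)=\E[h_X-\mu\mid C_i=c]$, so that
$\mu_c-\mu=\frac1k\sum_ig_i(c)$. The variables $g_i(C_i)$ are the projections of $h_X-\mu$ onto
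mutually orthogonal subspaces. By the inequalities of Jensen and Bessel,
$B\le\frac1k\sum_i\E\|g_i(C_i)\|^2\le T/k$.
\end{proof}

On the extremal corpus the three shares are $(1-1/k,\,1/k,\,0)$, each to within
$5\varepsilon/k$. This holds for all partitions at once, including those obtained by clustering
the learned means. In particular, no comparable floor holds for the category share.

\subsection{Hierarchy protects the token share at any ambiguity}

Theorem~\ref{thm:k} gives nothing when contexts allow a constant fraction of the vocabulary. A
hierarchy still keeps the budget logarithmic. For functions on $[V]$, write
$\ip fg=\frac1V\sum_cf(c)g(c)$, $\|f\|^2=\ip ff$ and $(f\otimes f)g=\ip fgf$.

\begin{lemma}[The budget of a tree]\label{lem:budget}
\textup{[PROVED]}
Let $\cR$ be a laminar family of subsets of $U\subseteq[V]$, with weights $n_R\ge0$ of sum $n$.
Then
\[
\tr\Bigl(\sum_{R\in\cR}n_R\,\one_R\otimes\one_R\Bigr)^{1/2}
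\le\sqrt{\alpha_Un}\;\frac{4+\log|U|}{\pi}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $U=[V]$ and $n=1$. Build the operator $G_0$ in the bracket by adding the sets
in order of increasing size. Fix $u>0$, put $C=(I+u^2G_0)^{-1}$, and track
\[
\Phi=\log\det(I+u^2G_0)+\frac u2\ip\one{C\one},
\]
which starts at $u/2$. When $R$ is about to be added, every earlier set lies inside $R$ or is
disjoint from it. So $C\one_R$ is supported on $R$, and
$r:=u\ip{\one_R}{C\one_R}=u\ip\one{C\one_R}$. With $x=un_R$, the rank-one update formulas for
the determinant and the inverse show that $\Phi$ increases by
\[
\log(1+xr)-\frac{xr^2}{2(1+xr)} .
\]
This vanishes at $x=0$, and its derivative in $x$ is $\rho-\rho^2/2\le1/2$, where
$\rho=r/(1+xr)$. The increase is thus at most $un_R/2$. At the end,
$\delta(u):=\log\det(I+u^2G_0)\le\Phi\le u$.

We also have $\delta(u)\le u^2\tr G_0\le u^2$. For $u\ge V$, comparing the $V$ factors of the
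determinant gives $\delta(u)\le\delta(V)+2V\log(u/V)$. Since
$\int_0^\infty\log(1+u^2\sigma^2)u^{-2}du=\pi\sigma$,
\[
\pi\tr G_0^{1/2}=\int_0^\infty\frac{\delta(u)}{u^2}\,du
\le1+\int_1^V\frac{du}u+\int_V^\infty\frac{V+2V\log(u/V)}{u^2}\,du=4+\log V.\qedhere
\]
\end{proof}

\begin{theorem}[The hierarchical floor]\label{thm:tree}
\textup{[PROVED; sharpness in Appendix~\ref{app:chain}]}
Every terminal geometry of a balanced hierarchical corpus with $\eta>0$ satisfies
\[
\frac BT\ge\frac{\pi^2\eta^2}{(4+\log V)^2}.
\]
There are balanced hierarchical corpora with $\eta\to1/2$ and
$B/T=(1+o(1))\,\pi^2\eta^2/\log^2V$ as $V\to\infty$.
\end{theorem}

\begin{proof}[Proof of the floor]
Complementing a support changes the sign of one column of $\Pi S$, which preserves
$\cN(\Pi S)$. So \eqref{eq:feas} and Lemma~\ref{lem:budget} give $t\le(4+\log V)/\pi$. Apply
Lemma~\ref{lem:align}(i).
\end{proof}

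In the extremal corpus the tokens are ordered, and a context reveals on which side of a cut the
token lies. Near the cut, the probability of a token is inversely proportional to its distance
from the cut.

\subsection{Flat hierarchies obey a three-halves law}

That extremal corpus has very uneven conditionals. With uniform conditionals the budget can
still be of order $\log V$, but $B$ can no longer fall to order $1/\log V$.

\begin{theorem}[The three-halves law]\label{thm:flat}
\textup{[PROVED; Appendices~\ref{app:lower} and~\ref{app:upper}]}
Every terminal geometry of a balanced, flat, hierarchical corpus with $\eta>0$ satisfies
\[
B\ge\frac{\eta^2}{1000\sqrt{1+\log_2V}},\qquad\text{and hence}\qquad
\frac BT\ge\frac{c_0\,\eta^2}{(\log V)^{3/2}}
\]
for an absolute constant $c_0>0$. For $V$ a power of $8$, there are such corpora with
$\eta\ge7/16$ and $B/T=O((\log V)^{-3/2})$.
\end{theorem}

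The proof writes $B$ as a sum of nonnegative terms over pairs of nodes of the tree. It keeps
only pairs of comparable size on a common heavy path, and bounds each such group from below with
a test function. A maximal inequality controls the total cost of these test functions. The
matching example mixes two kinds of context. One kind spreads the useful information over
$\Theta(\log V)$ levels, which makes $B$ of order $(\log V)^{-1/2}$. The other kind mostly rules
out small nested sets, which adds variance of order $\log V$ and barely moves the class means.

\section{Robustness: unequal frequencies and positive decay}

\begin{proposition}[Arbitrary frequencies]\label{prop:zipf}
\textup{[PROVED]}
Let a flat corpus have laminar supports of size at most $k$, and let
$\varepsilon=(kK/D)^{1/3}<1/5$. Then every terminal geometry satisfies
\[
\frac{\Bid}{T}\ge\frac{(1-5\varepsilon)\,\pi^2}{16\,(4+\log k)^2}.
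\]
\end{proposition}

\begin{proof}
Let $n_R$ be the total frequency of contexts with support $R$, and put
$\omega(R)=\sum_{R'\supseteq R}n_{R'}/|R'|$. Then $\omega(R)\le p_c$ for all $c\in R$. Assign $R$
to layer $i\in\mathbb Z$ if $4^{i-1}<\omega(R)\le4^i$. Within each layer, group the sets by the
maximal member $U$ of that layer which contains them.

The weight of a group is $\sum_{c\in U}\sum_{R\ni c}n_R/|R|\le4^i|U|$, where $R$ runs over the
group. By Lemma~\ref{lem:budget} and the triangle inequality, the group contributes at most
$2^i|U|(4+\log k)/(\pi\sqrt V)$ to $\cN(S)$. A token $c$ lies in at most one set $U$ per layer,
and only in layers with $2^i<2\sqrt{p_c}$. So the numbers $2^i|U|$ sum to at most $4\sqrt D$.
Hence $t\le\frac4\pi(4+\log k)\sqrt{D/V}$, and Lemma~\ref{lem:align}(ii) applies.
\end{proof}

\begin{proposition}[Every positive decay]\label{prop:finite}
\textup{[PROVED]}
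Let the corpus be balanced and flat. Take any $\lambda>0$ and any nonzero minimizer of
\eqref{eq:obj}.
\begin{enumerate}
\item[(i)] If all supports have size $k<V$, then $B/T\ge\frac{V-k}{k(V-1)}$. Equality holds if
all pairs of distinct tokens are equally likely to lie in $S_X$.
\item[(ii)] If the supports are laminar and have size at most $V/2$, then
$B/T\ge(4+\log V)^{-3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z$ be the logit matrix and $\cA=\cA(Z)$. Jensen's inequality gives $L(Z)\ge\log V-\cA$, and
optimality gives $L(Z)<L(0)=\log V$. So $\cA>0$.

We compare $Z$ with a label-smoothed model. For $s>0$, let $Z^s$ have columns
$\gamma_j\Pi\one_{S_j}$, where $\gamma_j=\log(1+s/\alpha_{S_j})$. Its predictions are
$(\one/V+sP_j)/(1+s)$. So $Z^s$ minimizes the cross-entropy against these targets, which is the
function $L(\cdot)+\cA(\cdot)/(1+s)$. By continuity we can choose $s$ with $\cA(Z^s)=\cA$. Then
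$L(Z^s)\le L(Z)$, and optimality of $Z$ forces
\begin{equation}\label{eq:smooth}
t\le\cN(Z^s),\qquad\text{where}\qquad\E[\gamma_X(1-\alpha_{S_X})]=\cA .
\end{equation}

(i) Here $\gamma_j=\gamma$ is constant and $\cA=\gamma(1-k/V)$. Since $Z^s$ has rank at most
$V-1$, comparison with the Frobenius norm gives $t^2\le\gamma^2(V-1)\frac kV(1-\frac kV)$.
Lemma~\ref{lem:align}(i) gives the floor.

Under the pair condition, the Markov chain from token to context to token has diagonal entries
$1/k$ and off-diagonal entries $(k-1)/(k(V-1))$. Its eigenvalue on mean-zero functions is
$(V-k)/(k(V-1))$. This is the squared norm of the map $\E[\,\cdot\mid Y]$ on mean-zero functions
of $X$, so it is also an upper bound on $B/T$.

(ii) Put $t_0=(4+\log V)/\pi$ and $\beta=\min(1,t/t_0)$. By Lemma~\ref{lem:budget},
$\cN(\beta\Pi S)\le t$. Optimality therefore gives
\[
\log V-\cA\le L(Z)\le L(\beta\Pi S)
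=\log V+\E\log\bigl(\alpha_{S_X}+(1-\alpha_{S_X})e^{-\beta}\bigr)\le\log V-\beta/4 .
\]
If $t\le t_0$, this yields $t^2/\cA^2\le16t_0^2$. Otherwise it yields $\cA\ge1/4$. In that case
note that $\E\gamma_X\le2\cA$ and that any two $\gamma_j$ differ by at most $\log V$. Apply
\eqref{eq:smooth} and Lemma~\ref{lem:budget} with weights $n_j\gamma_j^2$:
\[
t^2\le t_0^2\,\E\gamma_X^2\le2t_0^2\cA\,(2\cA+\log V)\le t_0^2\cA^2(4+8\log V).
\]
In both cases $t^2/\cA^2\le8t_0^2(4+\log V)\le(4+\log V)^3$. Apply Lemma~\ref{lem:align}(i).
\end{proof}

\section{Related work}

\paragraph{Collapse and allocation in language models.}
Wu and Papyan \cite{wu} measured token-level collapse. The three shares and their measured
values are due to Abrahao \cite{abrahao}. The floor proved there bounds total within-category
dispersion in terms of an assumed bound on the head norm, and that paper names a bound on a
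single component as a next step. Our floors concern shares, are derived from optimality with no
assumed norm bound, and in Theorem~\ref{thm:k} apply to the identity component alone. We know of
no earlier worst-case lower bound on these shares. The loss of semantic structure studied in
\cite{transient} is a different phenomenon, which ends in a collapsed geometry.

\paragraph{The geometry of next-token prediction.}
The margin problem \eqref{eq:svm} is due to Zhao et al.\ \cite{zhao}, who solve it for fully
symmetric supports. Imbalanced one-hot labels are treated in \cite{seli,abrahao}, multi-label
targets in \cite{li,ma}, and targets generated by a group in \cite{du}. Nava and Wyart
\cite{nava} derive hierarchical geometry from co-occurrence statistics, and Zucchet et al.\
\cite{zucchet} model ambiguity by support size. Our floors need no symmetry of the supports. The
auxiliary Lemma~\ref{lem:closed} uses the dual-certificate method of \cite{seli,zhao} and the
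resolvent integral with which \cite{abrahao} handles singleton supports.

\paragraph{Borrowed tools.}
Pairing a factorization norm with Cauchy--Schwarz is standard in margin complexity
\cite{linial}. The converse in Theorem~\ref{thm:k} is a classical maximal-correlation argument
\cite{dks}. For a single chain, the constant $1/\pi$ in Lemma~\ref{lem:budget} is that of
triangular truncation \cite{mathias}. It also appears in spectral asymptotics on a fixed tree
\cite{ehl}, whereas we need a bound uniform over trees. The cosecant sum of
Appendix~\ref{app:chain} is the one that gives the optimal margin of half-intervals
\cite{forster}. Heavy paths are from \cite{st}.

\section{Discussion and limitations}

\paragraph{What the floors say together.}
A dominant within-token share needs no special linguistic structure. For a large vocabulary,
between five and eleven random continuations per context already give token shares in the
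measured range. This is an illustration and not a fit. To push the share much lower a corpus
needs more ambiguity, and to push it below the order $\eta^2/\log^2V$ a balanced corpus also
needs supports that cross.

\paragraph{Limitations.}
\emph{Model.} We assume $d\ge V$, which pretrained models do not satisfy, and the floors use
exact zeros in the conditionals. \emph{Sharpness.} The matching bounds in
Theorems~\ref{thm:tree} and~\ref{thm:flat} are for balanced corpora with $\eta$ of constant
order. The constant in Theorem~\ref{thm:flat} is not optimized, so that floor exceeds the one in
Theorem~\ref{thm:tree} only for extremely large $V$. We do not claim that the exponents in
Propositions~\ref{prop:zipf} and~\ref{prop:finite}(ii) are optimal.

\paragraph{Outlook.}
Two questions remain open: whether the exponent $3/2$ holds uniformly in $\lambda$, and how the
floors change when $d$ is much smaller than $V$.

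\appendix
\section{Deferred proofs}

\subsection{Vanishing decay}\label{app:path}

Put $\ell=\log(1/\lambda)$, and let $Z^*$ solve \eqref{eq:svm}. Up to a constant, $L$ equals the
excess loss $\mathcal E=\sum_jn_j\mathrm{KL}(P_j\|q_j)$, where $q_j$ is the prediction in context
$j$. Let $Z^0_{cj}=\log P_j(c)$ for $c\in S_j$, and $Z^0_{cj}=0$ otherwise. Then
$\mathcal E(\ell Z^*+Z^0)\le V\lambda$, so
\[
\mathcal E(Z_\lambda)+\lambda\cN(Z_\lambda)\le\lambda\bigl(\ell\,\cN(Z^*)+O(1)\bigr).
\]
Thus $\cN(Z_\lambda/\ell)\le\cN(Z^*)+o(1)$ and $\mathcal E(Z_\lambda)=O(\lambda\ell)$. The second
bound gives $q_j\to P_j$ and $q_j(S_j^c)\le\mathrm{KL}(P_j\|q_j)=O(\lambda\ell)$. Logits within a
support therefore differ by $O(1)$, and they exceed those outside it by at least
$\ell-\log\ell-O(1)$. Every limit point of $Z_\lambda/\ell$ is thus feasible and optimal. \qed

\subsection{Features of a hierarchical corpus}

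For each context of a hierarchical corpus, choose $R_j\in\{S_j,S_j^c\}$ with $|R_j|\le V/2$. Any
two of these sets are nested, are disjoint, or cover $[V]$. In the last case their sizes force
them to be disjoint. So the nonempty $R_j$ form a laminar family $\cR$. Put
\[
n_R=\sum_{j:R_j=R}n_j,\qquad f_U=\one_U-\alpha_U,\qquad G=\sum_{R\in\cR}n_R\,f_R\otimes f_R ,
\]
and note that $f_{S_j}=\pm f_{R_j}$. Negative powers of $G$ are taken on its range.

\begin{lemma}\label{lem:closed}
\textup{[PROVED]}
For $R\in\cR$, the function $G^{-1/2}f_R$ is positive on $R$ and negative off $R$. Every
terminal geometry has $t=\tr G^{1/2}$ and, up to a linear isometry, $h_j=G^{-1/4}f_{S_j}$.
\end{lemma}

\begin{proof}
Fix $u>0$ and let $g=(I+u^2G)^{-1}f_R$. Then $g$ has mean zero and
\[
g=f_R-u^2\sum_{E\in\cR}n_E\ip{\one_E}gf_E .
\]
Form a tree on $\cR\cup\{[V]\}$ by joining each $E$ to its smallest strict superset, and place
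each token at the smallest set containing it. If we read $\one_E$ as the indicator of the subtree
rooted at $E$, the display extends $g$ to all vertices.

Consider the edge above some $E\ne R$. Let $v$ be its endpoint nearer to the edge above $R$, let
$v'$ be the other endpoint, and let $U$ be the set of tokens on the side of $v'$. Since $g$ has
mean zero, in either orientation
\[
g(v')-g(v)=-u^2n_E\ip{\one_U}g .
\]
We claim that $g(v')$ is a positive multiple of $g(v)$ and that $\ip{\one_U}g$ is a nonnegative
multiple of $g(v)$. Suppose this holds for all edges beyond $v'$. Then
$\ip{\one_U}g=\beta g(v')$ with $\beta\ge0$, so $g(v')=g(v)/(1+u^2n_E\beta)$. The claim follows
by induction.

Hence $g$ has constant sign on $R$ and constant sign on $R^c$. Since
$\ip{\one_R}g=-\ip{\one_{R^c}}g=\ip{f_R}g>0$, these signs are positive and negative
respectively. The formula $G^{-1/2}f_R=\frac2\pi\int_0^\infty(I+u^2G)^{-1}f_R\,du$ gives the
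first assertion.

Now let $M=V^{-1/2}\Pi SN^{1/2}$, so that $MM^\top=G$ and $G^{-1/2}M$ has operator norm at most
one. A feasible $Z$ has columns $z_j=\Pi(\one_{S_j}-\zeta_j)$, where $\zeta_j\ge0$ vanishes on
$S_j$. By duality of the nuclear and operator norms,
\[
\cN(Z)\ge\sum_jn_j\ip{G^{-1/2}f_{S_j}}{z_j}
=\tr G^{1/2}-\sum_jn_j\ip{G^{-1/2}f_{S_j}}{\zeta_j}.
\]
By the signs just proved, this exceeds $\tr G^{1/2}=\cN(\Pi S)$ unless all $\zeta_j$ vanish. So
the solution is $\Pi S$. Finally, \eqref{eq:bal} and $(M^\top M)^{1/2}=M^\top G^{-1/2}M$ identify
the Gram matrix of the features.
\end{proof}

\subsection{Sharpness of Theorem~\ref{thm:tree}}\label{app:chain}

\paragraph{The corpus.}
View the tokens as $\{0,\dots,V-1\}\subset\mathbb Z_{2V}$. For $0\le r<V$, put
\[
\theta_r=\frac{\pi(r+\frac12)}V,\qquad
\Lambda=\frac1V\sum_r\csc\theta_r=\frac2\pi\log V+O(1),\qquad
\varphi(r)=\frac{\csc\theta_r}{V\Lambda}.
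\]
Draw $Y$ uniformly and $r\sim\varphi$ independently. The context is the arc
$\{Y-r,\dots,Y-r+V-1\}$. Its support is the set of tokens in the arc, which is an initial or a
final segment. So the corpus is balanced and hierarchical.

For $x\in\mathbb Z_{2V}$, let $F_c(x)$ be the probability that the arc contains $x$, given $Y=c$.
For a token $c'$, symmetry of $\varphi$ gives $F_c(c')=\varphi\{r\le V-1-|c-c'|\}$. For each
fixed $\delta>0$, $\varphi$ gives mass $o(1)$ to $[\delta V,(1-\delta)V]$. Hence
$F_c(c')=\frac12+o(1)$ for all but $o(V^2)$ pairs of tokens, and $\eta\to\frac12$.

\paragraph{The budget.}
Since $Y-r$ is uniform modulo $V$, each of the $V-1$ cuts between consecutive tokens has total
frequency $1/V$. The centered indicators of the initial segments are the columns of the
pseudoinverse of the difference matrix. So $G=V^{-2}\Delta^{+}$, where $\Delta$ is the Laplacian
of the path on $V$ vertices. By Lemma~\ref{lem:closed},
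\[
t=\sum_{q=1}^{V-1}\frac1{2V\sin(\pi q/2V)}\ge\frac{\log V}\pi .
\]

\paragraph{The class means.}
By the same lemma, $\|\mu_c\|^2=\tilde F_c^\top\Delta^{1/2}\tilde F_c$, where $\tilde F_c$ is the
restriction of $F_c$ to the tokens. The Laplacian $\Delta_\circ$ of the $2V$-cycle dominates
$\Delta\oplus\Delta$, the square root is operator monotone, and $F_c(x+V)=1-F_c(x)$. Therefore
\[
2\|\mu_c\|^2\le F_c^\top\Delta_\circ^{1/2}F_c
=\frac1{2V}\sum_{q=0}^{2V-1}2\sin\Bigl(\frac{\pi q}{2V}\Bigr)|\widehat F_c(q)|^2 .
\]
The Fourier coefficient of an arc of length $V$ vanishes for even $q\ne0$, and has modulus
$\csc(\pi q/2V)$ for odd $q$. Averaging over $r$ multiplies this modulus by
$|\sum_r\varphi(r)e^{iq\theta_r}|$. For odd $q$, the cosines in this sum cancel under
$\theta\mapsto\pi-\theta$. Moreover,
\[
\sum_r\frac{\sin q\theta_r}{\sin\theta_r}
=\sum_r\Bigl(1+2\sum_{l=1}^{(q-1)/2}\cos2l\theta_r\Bigr)=V .
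\]
So the multiplier is $1/\Lambda$, and
$2\|\mu_c\|^2\le\frac1{V\Lambda^2}\sum_r\csc\theta_r=1/\Lambda$.

Both $B$ and $\|\mu\|^2$ are thus at most $1/(2\Lambda)$. Since $T=t-\|\mu\|^2$, we get
$B/T\le(\pi^2/4+o(1))/\log^2V$, which matches the floor. \qed

\subsection{The floor in Theorem~\ref{thm:flat}}\label{app:lower}

\paragraph{Step 1: a sum with no cancellation.}
In a balanced flat corpus, $\Pr(X=j\mid Y=c)=n_j\one_{S_j}(c)/\alpha_{S_j}$. Put
$y_R=\sum_{j:R_j=R}n_j/\alpha_{S_j}$. Lemma~\ref{lem:closed} gives
$\mu_c-\mu=\sum_Ry_Rf_R(c)\,G^{-1/4}f_R$, so
\begin{equation}\label{eq:B}
B=\sum_{R,R'\in\cR}y_Ry_{R'}\ip{f_R}{f_{R'}}\ip{f_R}{G^{-1/2}f_{R'}} .
\end{equation}
Both inner products are positive for nested sets and negative for disjoint sets. For the second
one this is the sign statement of Lemma~\ref{lem:closed}. So every term of \eqref{eq:B} is
nonnegative. We also record that
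\begin{equation}\label{eq:eta}
\sum_Ry_R\alpha_R\ge\sum_Ry_R\alpha_R(1-\alpha_R)=\eta .
\end{equation}

\paragraph{Step 2: heavy paths.}
Add $[V]$ and all missing singletons to $\cR$, with $n=y=0$. Each set that is not a singleton is
now partitioned by its children. Call one largest child heavy and the others light. Following
heavy children splits the tree into paths $\cP$. Let $\alpha_\cP$ be the relative size of the top
set of $\cP$. A light child has at most half the size of its parent, so the successive tops
containing a given set at least double in size. In particular,
\begin{equation}\label{eq:tops}
\sum_\cP\alpha_\cP\le1+\log_2V .
\end{equation}

The top of $\cP$ is partitioned into \emph{blocks} $R_0,R_1,\dots,R_b$. Here $R_0$ is the
singleton at the bottom of $\cP$, and the other blocks are the light children of members of
$\cP$, listed from the bottom up. Every member of $\cP$ has the form $R_0\cup\dots\cup R_i$. Write
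$\alpha_i=\alpha_{R_i}$, and represent the blocks by consecutive intervals $[x_{i-1},x_i]$ of
lengths $\alpha_i$, with $x_{-1}=0$. For $i\ge1$ we have $\alpha_i\le x_{i-1}$, because the heavy
sibling of $R_i$ is a union of earlier blocks.

Define a measure on $[0,\alpha_\cP]$ by
\[
\nu_\cP=\sum_{E\in\cP}n_E\,\delta_{\alpha_E}
+\sum_{i\ge1}\Bigl(\sum_{E\subseteq R_i}n_E\frac{\alpha_E^2}{\alpha_i^2}\Bigr)\delta_{x_i},
\]
and let $|\nu_\cP|$ be its total mass. Each light block is a top, and the tops containing $E$ at
least double. Hence
\begin{equation}\label{eq:nu}
\sum_\cP|\nu_\cP|\le\Bigl(1+\sum_{s\ge0}4^{-s}\Bigr)\sum_En_E\le\frac73 .
\end{equation}

\paragraph{Step 3: groups and test functions.}
Split each path into the nonempty groups
\[
Q=\{E\in\cP:\ a_Q/2<\alpha_E\le a_Q\},\qquad a_Q=2^{-s}\alpha_\cP,\quad s=0,1,\dots
\]
Discard the group containing $[V]$, whose members have more than $V/2$ tokens and so have $y=0$.
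All remaining sets have $\alpha_E\le1/2$. For each remaining group we construct a mean-zero
function $g_Q$ with
\begin{equation}\label{eq:test}
\ip{g_Q}{\one_E}\ge\tfrac14\quad(E\in Q),\qquad\|g_Q\|^2\le2/a_Q ,
\end{equation}
and we bound its energy $r_Q=\ip{g_Q}{Gg_Q}=\sum_En_E\ip{g_Q}{\one_E}^2$.

Write $\chi_U=\one_U/\alpha_U$. Each $g_Q$ will be a difference of two probability densities on
the top of some path $\cP$, both constant on the blocks of $\cP$. For such a function $g$:
\begin{itemize}
\item $|\ip g{\one_E}|\le1$ if $E\in\cP$;
\item $|\ip g{\one_E}|\le\alpha_E/\alpha_i$ if $E\subseteq R_i$ with $i\ge1$;
\item $\ip g{\one_E}=0$ for every other $E$, since $E$ then contains the top or is disjoint from
it.
\end{itemize}
These bounds match the atoms of $\nu_\cP$, so the energy of $g$ is at most $|\nu_\cP|$.

\emph{Groups with $s\ge1$.} Let $E^*$ be the largest member of $Q$, let $U$ be the top of its
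path $\cP$, and put $g_Q=\chi_{E^*}-\chi_U$. For $E\in Q$,
\[
\ip{g_Q}{\one_E}=\frac{\alpha_E}{\alpha_{E^*}}\Bigl(1-\frac{\alpha_{E^*}}{\alpha_\cP}\Bigr)
\ge\frac14 ,
\]
and $\|g_Q\|^2\le1/\alpha_{E^*}\le2/a_Q$. Since $r_Q\le|\nu_\cP|$, the sum of $\sqrt{a_Qr_Q}$
over these groups of $\cP$ is at most $(1+\sqrt2)\sqrt{\alpha_\cP|\nu_\cP|}$.

\emph{Groups with $s=0$.} The largest member of $Q$ is a light block $R_i$ of another path
$\cP$, and $a_Q=\alpha_i$. For $l<i$, let $\vartheta_l$ be the fraction of the interval
$[x_{i-1}-\alpha_i,x_{i-1}]$ covered by block $l$. Then $\sum_l\vartheta_l=1$ and
$\vartheta_l\le\alpha_l/\alpha_i$. Put
\[
g_Q=\chi_{R_i}-\sum_{l<i}\vartheta_l\chi_{R_l}.
\]
For $E\in Q$ we get $\ip{g_Q}{\one_E}=\alpha_E/\alpha_i>1/2$. Also
$\|g_Q\|^2=1/\alpha_i+\sum_l\vartheta_l^2/\alpha_l\le2/\alpha_i$. So \eqref{eq:test} holds.

Let $I_i=[x_i-2\alpha_i,x_i]$. Every block on which $g_Q$ is nonzero has its right endpoint in
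$I_i$. A member $E$ of $\cP$ with $\alpha_E\notin I_i$ contains all of those blocks or none of
them, so $\ip{g_Q}{\one_E}=0$. Hence $r_Q\le\nu_\cP(I_i)$.

Let $\nu^*(x)=\sup_{I\ni x}\nu_\cP(I)/|I|$, the supremum being over intervals. The
one-dimensional Hardy--Littlewood inequality states that $|\{\nu^*>z\}|\le2|\nu_\cP|/z$ for
$z>0$. We have $r_Q\le2\alpha_i\nu^*(x)$ for all $x\in[x_{i-1},x_i]$. Summing over the light
blocks of $\cP$,
\[
\sum_Q\sqrt{a_Qr_Q}\le\sqrt2\int_0^{\alpha_\cP}\!\sqrt{\nu^*(x)}\,dx
\le\sqrt2\int_0^\infty\min\Bigl(\alpha_\cP,\frac{2|\nu_\cP|}{z^2}\Bigr)dz
=4\sqrt{\alpha_\cP|\nu_\cP|}.
\]

Now add both kinds of group over all paths. By Cauchy--Schwarz, \eqref{eq:tops} and
\eqref{eq:nu},
\begin{equation}\label{eq:cost}
\sum_Q\sqrt{a_Qr_Q}\le(5+\sqrt2)\sum_\cP\sqrt{\alpha_\cP|\nu_\cP|}\le10\sqrt{1+\log_2V}.
\end{equation}

\paragraph{Step 4: summation.}
Put $y_Q=\sum_{E\in Q}y_E$ and $F_Q=\sum_{E\in Q}y_Ef_E$. The function $F_Q$ lies in the range of
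$G$, because $y_E>0$ implies $n_E>0$. Members of a group are nested, so
$\ip{f_E}{f_{E'}}\ge a_Q/4$ for $E,E'\in Q$. Keeping only these pairs in \eqref{eq:B} gives
\[
B\ge\sum_QB_Q,\qquad B_Q=\frac{a_Q}4\ip{F_Q}{G^{-1/2}F_Q}.
\]
By \eqref{eq:test} and two applications of Cauchy--Schwarz,
\[
\frac{y_Q^2}{16}\le\ip{F_Q}{g_Q}^2\le\ip{F_Q}{G^{-1/2}F_Q}\ip{g_Q}{G^{1/2}g_Q}
\le\frac{4B_Q}{a_Q}\sqrt{\frac{2r_Q}{a_Q}} .
\]
That is, $(a_Qy_Q)^2\le64\sqrt2\,B_Q\sqrt{a_Qr_Q}$. By \eqref{eq:eta}, Cauchy--Schwarz and
\eqref{eq:cost},
\[
\eta^2\le\Bigl(\sum_Qa_Qy_Q\Bigr)^2\le64\sqrt2\,B\sum_Q\sqrt{a_Qr_Q}
\le1000\,B\sqrt{1+\log_2V}.
\]
The bound on $B/T$ follows from $T\le t\le(4+\log V)/\pi$. \qed

\subsection{Sharpness of Theorem~\ref{thm:flat}}\label{app:upper}

\paragraph{The corpus.}
Let $m=2^\ell$ with $\ell\ge1$, and $V=m^3$. For $0\le s\le3\ell$, cut the ordered vocabulary
into $2^s$ equal consecutive cells, the cells of level $s$. Each cell of level $\ell$ contains
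$m$ cells of level $2\ell$. Call the union of the first $i$ of them, for $1\le i\le m$, a
\emph{segment}. There are $m^2$ segments.

Draw $Y$ uniformly and toss a fair coin. On heads, choose $s$ uniformly from
$\{2\ell+1,\dots,3\ell\}$; the context names the cell of level $s$ containing $Y$. On tails,
choose a segment uniformly; the context names it and says whether it contains $Y$. This corpus is
balanced, flat and hierarchical, and heads alone give $\eta\ge7/16$.

\paragraph{The class means are small.}
Put $C=\sum_Ry_R\,f_R\otimes f_R$, so that \eqref{eq:B} reads $B=\|G^{-1/4}C\|_F^2$. Split
$G=G_1+G_2$ and $C=C_1+C_2$ according to heads and tails. For $f$ in the range of $G_i$, operator
monotonicity of the square root gives
\[
\ip f{G^{-1/2}f}=\sup_g\bigl(2\ip fg-\ip g{G^{1/2}g}\bigr)\le\ip f{G_i^{-1/2}f}.
\]
Hence $\sqrt B\le\|G_1^{-1/4}C_1\|_F+\|G_2^{-1/4}C_2\|_F$.

Let $x=1/(2\ell)$, and let $\mathsf E_s$ be the operator that averages over cells of level $s$. A
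cell of level $s>2\ell$ has $n_R=x2^{-s}$ and $y_R=x$. So
\[
G_1=x\sum_{s=2\ell+1}^{3\ell}4^{-s}(\mathsf E_s-\mathsf E_0),\qquad
C_1=x\sum_{s=2\ell+1}^{3\ell}2^{-s}(\mathsf E_s-\mathsf E_0).
\]
Both operators are scalar on the range of $\mathsf E_r-\mathsf E_{r-1}$, which has dimension
$2^{r-1}$. With $r'=\max(r,2\ell+1)$, the scalar for $G_1$ is at least $x4^{-r'}$ and the scalar
for $C_1$ is at most $2x2^{-r'}$. Therefore
\[
\|G_1^{-1/4}C_1\|_F^2\le2x^{3/2}\sum_{r=1}^{3\ell}2^{r-r'}\le2x^{3/2}(\ell+1)=O(\ell^{-1/2}).
\]
A segment has $n_R=1/(2m^2)$, $y_R=2n_R$ and $\alpha_R\le1/m$. So $C_2=2G_2$ and
$\tr G_2\le1/m$, which give $\|G_2^{-1/4}C_2\|_F^2=4\tr G_2^{3/2}\le4m^{-3/2}$. Altogether
$B=O(\ell^{-1/2})$.

\paragraph{The total variance is large.}
We have $t\ge\tr G_2^{1/2}$, and the right side is the nuclear norm of the centered, weighted
indicator matrix of the segments. Before centering, that matrix has the singular values of $m$
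copies of the $m\times m$ triangular matrix of ones, scaled by $1/(\sqrt2\,m^2)$. The triangular
matrix has singular values $\frac12\csc\frac{(2i-1)\pi}{4m+2}$ for $1\le i\le m$, and their sum is
at least $(m\log m)/\pi$. Centering subtracts a rank-one matrix of norm at most one. Finally,
\eqref{eq:bal} gives $\|\mu\|^2\le\|G\|_{\mathrm{op}}^{1/2}\le1$. Thus
\[
T=t-\|\mu\|^2\ge\frac{\log m}{\sqrt2\,\pi}-2 ,
\]
and $B/T=O(\ell^{-3/2})=O((\log V)^{-3/2})$. \qed

\end{document}
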